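# Convergence and Divergence of $L^2$-Tikhonov Regularization for Constrained Inverse Conductivity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate global minimizers of the least squares functional with an $L^2$-penalty and pointwise bounds are studied for the identification of a scalar conductivity. For Calderón's problem in a simply connected plane domain, with a constant nonnegative a-priori guess and a true conductivity that stays away from the bounds, an explicit condition is shown to be necessary and sufficient for convergence. If the guess is the background value, the condition fails for every polygonal inclusion, and it holds for a disc precisely in an explicit range of contrasts. A second characterization is obtained for the interior observation of one state whose gradient stays away from zero. A strict and more regular form of that condition gives the rate $O(\sqrt\delta)$.

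**Keywords.** Tikhonov regularization, impedance tomography, homogenization, Lagrange multipliers.

## 1 Introduction

This paper determines for which conductivities the least squares method with an $L^2$-penalty and pointwise bounds converges when the noise and the regularization parameter vanish. Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded Lipschitz domain, let $0<m<M$, and consider

$$(\mathcal P)\qquad \varphi(\sigma)=z,\qquad \sigma\in C=\{\sigma\in L^2(\Omega): m\le\sigma\le M\}.$$

Here $\varphi(\sigma)$ is an observation of states governed by the operator $\operatorname{div}(\sigma\nabla\,\cdot\,)$, and $z=\varphi(\hat\sigma)$ for some $\hat\sigma\in C$. From data with $|z^\delta-z|\le\delta$ and an a-priori guess $\sigma_0$ one forms

$$(\mathcal P_\epsilon)\qquad \min\ |\varphi(\sigma)-z^\delta|^2+\epsilon^2\|\sigma-\sigma_0\|^2\ \text{ over }\sigma\in C,$$

where $\|\cdot\|$ is the norm of $L^2(\Omega)$. As the minimum need not be attained, we admit a tolerance $o(\epsilon^2)$ in its value. We call $\hat\sigma$ *recoverable* if these approximate minimizers converge to $\hat\sigma$ in $L^2$ whenever $\epsilon\to0$ and $\delta/\epsilon\to0$. By $C^\circ$ we denote the set of $\sigma$ with $m<\operatorname{ess\,inf}\sigma$ and $\operatorname{ess\,sup}\sigma<M$. We prove the following.

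- Let $\varphi(\sigma)$ be the Dirichlet-to-Neumann map of a simply connected plane domain, let $\sigma_0\ge0$ be constant, and let $\hat\sigma\in C^\circ$. Then $\hat\sigma$ is recoverable if and only if there is a complex function $\psi$ with

  $$\textbf{(H1)}\qquad \bar\partial\psi=\partial\big[(\hat\sigma-\sigma_0)^2\big],\qquad |\psi|\le2\hat\sigma(\hat\sigma-\sigma_0+m)\quad\text{in }\Omega .$$

  Otherwise no subsequence converges to $\hat\sigma$, even weakly and even for exact data. This happens although $\hat\sigma$ is the only solution of $(\mathcal P)$ [AP].

- In this setting let $\hat\sigma$ consist of an interior inclusion of value $s\ne\sigma_0$ in the background $\sigma_0$, with $s,\sigma_0\in(m,M)$. A disc is recoverable if and only if
  $$\sigma_0-m\le s\le\sigma_0+\sqrt{2m\sigma_0}.$$
  A polygon is never recoverable. Nor is it recoverable with any other penalty $\int g(\sigma)$, where $g$ is Lipschitz and $g(s)\neq g(\sigma_0)$.

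- For the Dirichlet-to-Neumann map in any dimension $d\ge2$ and constant $\sigma_0>0$, convergence fails on an $L^2$-open dense subset of every box $\{m'\le\sigma\le M'\}$ with $m<m'<M'<M$.

- Let $\varphi(\sigma)\in L^2(\Omega)$ be the solution of one Neumann problem and let $\sigma_0\in L^\infty(\Omega)$. If $\hat\sigma\in C^\circ$ and $\operatorname{ess\,inf}|\nabla z|>0$, then $\hat\sigma$ is recoverable if and only if there is $p\in W^{1,\infty}(\Omega)$ with

  $$\textbf{(H2)}\qquad \nabla z\cdot\nabla p=\hat\sigma-\sigma_0,\qquad |\nabla z|\,|\nabla p|\le\hat\sigma-\sigma_0+m\quad\text{a.e. in }\Omega .$$

  A strict and more regular version of (H2), which allows active constraints, gives the rate $O(\sqrt\delta)$.

Our starting point is the work of Chavent and Kunisch [CK], which extends [EKN] to constrained problems. There $\varphi$ is weakly sequentially closed, so that convergence to a unique solution needs no further hypothesis. The rate $O(\sqrt\delta)$ is derived from a Lipschitz condition on $\varphi'$, the multiplier rule

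$$\textbf{(R)}\qquad \sigma_0-\hat\sigma\in\operatorname{rg}\varphi'(\hat\sigma)^*+T(C,\hat\sigma)^-,$$

where $T(C,\hat\sigma)^-$ is the normal cone, and a smallness condition on the multiplier. Conductivity problems are not weakly closed in $L^2$ [M]. Conditions (H1) and (H2) again consist of a multiplier rule and a smallness condition, but now they decide whether the method converges at all.

Earlier convergence results avoid this difficulty by changing the method. They use penalties that give compactness [JM, R1], matrix-valued coefficients [DH], or a convex energy functional that requires $H^1$-data [HQ]. That minimizing sequences in impedance tomography can develop anisotropic limits is known from Kohn and Vogelius [KV], and Rondi [R2] shows that the isotropic least squares problem can lack a minimizer. We know of no earlier result that decides for which scalar conductivities $(\mathcal P_\epsilon)$ converges. Our main tools are homogenization [A, T] and the uniqueness theorem of Astala, Lassas and Päivärinta [ALP]. The expression $|\nabla z||\nabla p|-\nabla z\cdot\nabla p$ behind (H2) also occurs in the maximum principle for control in the coefficients, see [W] and the references there.

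Section 2 fixes the notation and estimates the penalty of oscillating sequences from above and below. Section 3 treats boundary observation, and Section 4 treats distributed observation.

## 2 Preliminaries

**(i) The regularized problem.**
Let $\varphi$ map $C$ into a normed space $F$ with norm $|\cdot|_F$. An element of $C$ is an *$\eta$-minimizer* if the functional in $(\mathcal P_\epsilon)$ exceeds its infimum there by at most $\eta\ge0$. Integrals are taken over $\Omega$ unless stated otherwise.

**Definition.** A *regularized sequence* for $\hat\sigma$ is a sequence of $\eta_n$-minimizers $\sigma_n$ for parameters $\epsilon_n>0$ and data $z_n$, where

$$|z_n-z|_F\le\delta_n,\qquad\epsilon_n\to0,\qquad\delta_n/\epsilon_n\to0,\qquad\eta_n/\epsilon_n^2\to0. \tag{1}$$

The conductivity $\hat\sigma$ is *recoverable* if every regularized sequence converges to it in $L^2(\Omega)$. Its *gap* is

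$$\Gamma(\hat\sigma)=\|\hat\sigma-\sigma_0\|^2-\inf\Big\{\liminf_k\|\sigma_k-\sigma_0\|^2:\ \sigma_k\in C,\ \varphi(\sigma_k)\to z\Big\}\ \ge0 .$$

**Lemma 1.** Every $\eta$-minimizer $\sigma$ satisfies

$$|\varphi(\sigma)-z^\delta|_F^2+\epsilon^2\|\sigma-\sigma_0\|^2\le\delta^2+\eta+\epsilon^2\big(\|\hat\sigma-\sigma_0\|^2-\Gamma(\hat\sigma)\big), \tag{2}$$

and every regularized sequence satisfies

$$\varphi(\sigma_n)\to z,\qquad\limsup_n\|\sigma_n-\sigma_0\|^2\le\|\hat\sigma-\sigma_0\|^2-\Gamma(\hat\sigma). \tag{3}$$

If $\Gamma(\hat\sigma)>0$, no subsequence of a regularized sequence converges weakly to $\hat\sigma$.

**Proof.** Comparing $\sigma$ with the sequences in the definition of $\Gamma$ gives (2). Then (3) follows from (1), and the last claim follows from weak lower semicontinuity of the norm. □

**Remark 2.** A positive gap cannot be overcome by another choice of $\epsilon$. If the data are exact, or if the residual is at least $\delta$ as in the discrepancy principle, then (2) gives $\|\sigma-\sigma_0\|^2\le\|\hat\sigma-\sigma_0\|^2-\Gamma/2$ for every $\epsilon>0$ and every $\eta\le\epsilon^2\Gamma/2$.

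**(ii) H-convergence.**
Let $\mathcal M$ be the set of measurable symmetric matrix fields $B$ with $mI\le B\le MI$. We use three standard facts [A, Chapter 1], [T].

- **(F1)** H-convergence makes $\mathcal M$ a compact metrizable space. It is local, and it is implied by convergence almost everywhere.
- **(F2)** If $B_k$ H-converges to $B$, $u_k\rightharpoonup u$ in $H^1(\Omega)$, and $\operatorname{div}(B_k\nabla u_k)$ does not depend on $k$, then $B_k\nabla u_k\rightharpoonup B\nabla u$ in $L^2$.
- **(F3)** If $a$ is periodic with values in $[m,M]$, then $a(kx)I$ H-converges to the homogenized matrix of $a$.

For a product $a(y)=\prod_ia_i(y_i)$ the cell problems are one-dimensional. The homogenized matrix is then diagonal with entries $\langle a_i^{-1}\rangle^{-1}\prod_{l\ne i}\langle a_l\rangle$, where $\langle\cdot\rangle$ is the mean value.

We say that a sequence $\sigma_k\in C$ *has the limits* $(B,\bar\sigma,V)$ if $\sigma_kI$ H-converges to $B$, and if $\sigma_k\to\bar\sigma$ and $(\sigma_k-\bar\sigma)^2\to V$ weakly\* in $L^\infty$. Every sequence in $C$ has a subsequence with such limits, and along it

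$$\lim_k\|\sigma_k-\sigma_0\|^2=\int(\bar\sigma-\sigma_0)^2+V. \tag{4}$$

**(iii) The cost of anisotropy.**
We write $\lambda_1\le\dots\le\lambda_d$ for the eigenvalues of $B$.

**Lemma 3.** Let $B\in\mathcal M$.

(a) Suppose that almost everywhere $\lambda_1>m$, $\lambda_2=\dots=\lambda_d$ and
$$\lambda^*:=\lambda_d+m\frac{\lambda_d-\lambda_1}{\lambda_1-m}\le M .$$
Then some sequence $\sigma_k\in C$ has the limits $(B,\lambda_d,V)$, with

$$V=m(\lambda_d-\lambda_1)+\frac{m(\lambda_d-\lambda_1)^2}{\lambda_1-m},\qquad\limsup_k\int|\sigma_k-\lambda_d|\le2\int(\lambda^*-\lambda_d). \tag{5}$$

(b) Let $\vartheta_i=(1-\lambda_i/\lambda_d)^{1/2}$, and suppose that all products $\lambda_d\prod_i(1\pm\vartheta_i)$ lie in $[m,M]$ almost everywhere. Then some sequence in $C$ has the limits $(B,\lambda_d,V)$, with $V\le2^dM(\lambda_d-\lambda_1)$.

If $B$ is scalar outside a compact subset of $\Omega$, then in both cases one can take $\sigma_kI=B$ in a fixed neighborhood of $\partial\Omega$.

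**Proof.** *Step 1.* Let $B$ be constant and, after a rotation, diagonal. For (a), let $a(y_1)$ be periodic with the two values $m,\lambda^*$ and with mean $\lambda_d$. Since $a+m\lambda^*/a=m+\lambda^*$, we find $\langle a^{-1}\rangle=1/\lambda_1$. The variance of $a$ is $(\lambda_d-m)(\lambda^*-\lambda_d)$, which is the value in (5). Moreover
$$\langle|a-\lambda_d|\rangle=2\langle(a-\lambda_d)_+\rangle\le2(\lambda^*-\lambda_d).$$

For (b), take $a=\lambda_d\prod_ia_i(y_i)$, where $a_i$ takes each of the values $1\pm\vartheta_i$ on half a period. The homogenized entries are $\lambda_d(1-\vartheta_i^2)=\lambda_i$. The variance is $\lambda_d^2(\prod_i(1+\vartheta_i^2)-1)\le2^d\lambda_d^2\vartheta_1^2$. In both cases (F3) gives the claim.

*Step 2.* A general $B$ is the limit almost everywhere of fields that satisfy the same hypotheses and are constant on the cells of a cubic grid. By locality, Step 1 applies to these fields. The quantities computed there are bounded continuous functions of the matrix. Hence a diagonal sequence has the required limits, by (F1) and the metrizability of weak\* convergence on bounded sets. For the last assertion, redefine $\sigma_k$ as $\lambda_d$ near $\partial\Omega$ and use locality again. □

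The next lemma shows that in the plane the first term of $V$ in (5) cannot be improved. Its proof is an instance of the translation method of Murat–Tartar and Lurie–Cherkaev, see [T].

**Lemma 4.** Let $d=2$ and let $\sigma_k\in C$ have the limits $(B,\bar\sigma,V)$. Then $\lambda_2\le\bar\sigma$ and, with $\Theta=2\bar\sigma-\lambda_1-\lambda_2$,

$$V\ge m\Theta+\frac{m\Theta^2}{\lambda_1+\lambda_2}\quad\text{a.e.} \tag{6}$$

**Proof.** Define $\chi_k\in H_0^1(\Omega)^2$ by
$$\operatorname{div}\big(\sigma_k(\xi+\nabla(\xi\cdot\chi_k))-B\xi\big)=0\quad\text{for all }\xi\in\mathbf R^2 .$$
The sequence is bounded in $H^1_0$. By (F2), $\chi_k\rightharpoonup0$ and $\sigma_k\nabla(\xi\cdot\chi_k)\rightharpoonup(B-\bar\sigma I)\xi$. Testing the equation with $\phi\,\xi\cdot\chi_k$, $\phi\in C_c^\infty(\Omega)$, shows that
$$\sigma_k|\nabla(\xi\cdot\chi_k)|^2\to(\bar\sigma I-B)\xi\cdot\xi$$
in distributions. Hence $\lambda_2\le\bar\sigma$ and $\sigma_k|D\chi_k|^2\to\Theta$. For $\rho_k=\operatorname{div}\chi_k$ we have $\rho_k\rightharpoonup0$ and $\sigma_k\rho_k\rightharpoonup-\Theta$ in $L^2$. Also $\det D\chi_k\to0$ in distributions.

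Every $2\times2$ matrix $N$ satisfies $|N|^2+2\det N\ge(\operatorname{tr}N)^2$ and $2|N|^2\ge(\operatorname{tr}N)^2$. For real $\alpha,\gamma$ it follows that

$$\begin{aligned}\sigma_k|D\chi_k|^2+2m\det D\chi_k&\ge m\rho_k^2+\tfrac12(\sigma_k-m)\rho_k^2\\&\ge-2m\alpha(\sigma_k-\bar\sigma)\rho_k-m\alpha^2(\sigma_k-\bar\sigma)^2-\gamma(\sigma_k-m)\rho_k-\tfrac12\gamma^2\sigma_k .\end{aligned}$$

In the limit we get
$$\Theta\ge2m\alpha\Theta-m\alpha^2V+\gamma\Theta-\tfrac12\gamma^2\bar\sigma .$$
Outside one null set this holds for all rational, and hence all real, $\alpha,\gamma$. Where $\Theta>0$ it forces $V>0$, and the choice $\alpha=\Theta/V$, $\gamma=\Theta/\bar\sigma$ gives $1\ge m\Theta/V+\Theta/(2\bar\sigma)$. Since $2\bar\sigma=\Theta+\lambda_1+\lambda_2$, this is (6). □

## 3 Convergence of regularized problems with boundary observation

In this section $\sigma_0\ge0$ is constant and $\varphi(\sigma)=\Lambda_\sigma$. Here $\Lambda_B:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ is the Dirichlet-to-Neumann map of the equation $\operatorname{div}(B\nabla u)=0$.

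The space $F$ may be any normed space that contains the bounded operators from $H^{1/2}$ to $H^{-1/2}$ and has the following property. For bounded sequences of operators, convergence in operator norm implies convergence in $F$, and convergence in $F$ implies weak operator convergence. One example is the operator norm itself. Another is the Hilbert norm $(\sum_{i,l}\langle\Lambda f_i,f_l\rangle^2)^{1/2}$, where the $f_i$ span a dense subspace and $\sum\|f_i\|_{H^{1/2}}^2<\infty$.

**(i) Coefficients with the same data.**
The following continuity properties are known [FKR, R2]. We include the short argument.

**Lemma 5.** If $\sigma_kI\in\mathcal M$ H-converges to $B$, then $\Lambda_{\sigma_k}\to\Lambda_B$ in the weak operator sense. If also $\sigma_kI=B$ in a fixed neighborhood of $\partial\Omega$, the convergence holds in operator norm.

**Proof.** Let $f_k\rightharpoonup f$ in $H^{1/2}$, and let $u_k,v_k$ be the solutions with boundary value $f_k$ for $\sigma_k$ and for $B$. By (F2) both sequences converge weakly, together with their fluxes, to the solution for $B$ and $f$. The case $f_k=f$ is the first claim.

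Under the additional hypothesis, $u_k-v_k\in H^1_0$ solves the equation with coefficient $B$ near $\partial\Omega$, and it tends to zero in $L^2$. By Caccioppoli's inequality its gradient tends to zero in $L^2$ of a smaller neighborhood of $\partial\Omega$. Thus $(\Lambda_{\sigma_k}-\Lambda_B)f_k\to0$ in $H^{-1/2}$. Weak compactness of the unit ball gives the second claim. □

For a bi-Lipschitz map $\Phi$ of $\Omega$ onto itself that fixes $\partial\Omega$, the change of variables formula shows that

$$\Phi_*\hat\sigma=\Big(\hat\sigma\,\frac{D\Phi\,D\Phi^T}{\det D\Phi}\Big)\circ\Phi^{-1}$$

has the same Dirichlet-to-Neumann map as $\hat\sigma$. In the plane there is a converse [ALP, Theorem 1].

**(F4)** Let $\Omega\subset\mathbf R^2$ be simply connected, $B\in\mathcal M$ and $\Lambda_B=\Lambda_{\hat\sigma}$. Then $B=\Phi_*\hat\sigma$ for a quasiconformal homeomorphism $\Phi\in H^1$ of $\Omega$ that is the identity on $\partial\Omega$.

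Such a map has positive Jacobian almost everywhere, preserves null sets in both directions, and satisfies the change of variables formula [AIM].

**(ii) The characterization in the plane.**
We identify $\mathbf R^2$ with $\mathbf C$ and put $\partial=\frac12(\partial_1-i\partial_2)$, $\bar\partial=\frac12(\partial_1+i\partial_2)$. In (H1) the equation is understood in distributions and the inequality almost everywhere.

**Theorem 6.** Let $\Omega\subset\mathbf R^2$ be simply connected and let $\sigma_0\ge0$ be constant.

(i) If $\hat\sigma\in C$ satisfies (H1), then $\hat\sigma$ is recoverable.

(ii) If $\hat\sigma\in C^\circ$ does not satisfy (H1), then $\Gamma(\hat\sigma)>0$.

**Proof.** We abbreviate
$$s=\hat\sigma(x),\qquad t=s-\sigma_0,\qquad\kappa=4s(t+m),\qquad\beta=4s(s+m).$$
The inequality in (H1) then reads $2|\psi|\le\kappa$.

*Step 1 (The penalty after a change of variables).* Let $\Phi$ be as in (F4), and put $a=|\partial\Phi|$, $b=|\bar\partial\Phi|$, $j=\det D\Phi=a^2-b^2$. The singular values of $D\Phi$ are $a\pm b$. Therefore the eigenvalues of $\Phi_*\hat\sigma$ at $\Phi(x)$ are
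$$\lambda_1=s(a-b)^2/j,\qquad\lambda_2=s(a+b)^2/j .$$
We compute
$$j(\lambda_2-s)=2sb(a+b),\qquad j(\lambda_2-s)^2=4s\lambda_2b^2,\qquad j(\lambda_2-\lambda_1)=4sab,$$
and hence

$$j\big[(\lambda_2-\sigma_0)^2+m(\lambda_2-\lambda_1)\big]=t^2j+\kappa(ab+b^2)+4s(\lambda_2-m)b^2 . \tag{7}$$

Now set
$$W=(\lambda_2-\sigma_0)^2+m(\lambda_2-\lambda_1)+\frac{m(\lambda_2-\lambda_1)^2}{\lambda_1+\lambda_2}.$$
With $k=b/a<1$, the last term multiplied by $j$ equals $8smb^2/(1+k^2)$. Since $\lambda_2\ge s+2sk$ and $2m/(1+k^2)\ge2m-2sk$, we obtain

$$j\,W\circ\Phi\ge t^2j+\kappa ab+(\kappa+\beta)b^2 . \tag{8}$$

*Step 2.* We show that (H1) implies, for every such $\Phi$,

$$\int W\ \ge\ \|\hat\sigma-\sigma_0\|^2+m^2\|\bar\partial\Phi\|^2 . \tag{9}$$

Let $X=\Phi-\mathrm{id}\in H_0^1(\Omega;\mathbf C)$ and $\zeta=\partial X$. Then $b=|\bar\partial X|$, $a\ge1-|\zeta|$ and
$$j=1+2\operatorname{Re}\zeta+|\zeta|^2-b^2 .$$
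By density of test functions in $H^1_0$,
$$\int|\zeta|^2=\int b^2,\qquad\int t^2\zeta=\int\psi\,\bar\partial X .$$
The second identity gives $\int(2t^2\operatorname{Re}\zeta+\kappa b)\ge0$. The first allows us to add any constant multiple of $|\zeta|^2-b^2$ to an integrand. Put
$$\mu=\max(\sigma_0,m),\qquad G=t^2+\tfrac32\mu^2 .$$
Since $\kappa\ge0$, integration of (8) yields

$$\int W-\int t^2\ \ge\int G|\zeta|^2-\kappa|\zeta|b+(\kappa+\beta-G)b^2\ \ge\int\Big(\beta-\frac{(\kappa-2G)^2}{4G}\Big)b^2 .$$

It remains to estimate the last factor. From $\kappa\ge0$ and $\sigma_0\ge0$ we have $-m\le t\le s$, $\mu\le s+m$ and $\kappa\le\beta$. Consequently
$$G\le s^2+\tfrac32(s+m)^2=\tfrac78\beta-(s-m)(s+\tfrac32m)\le\tfrac78\beta .$$
By the Cauchy–Schwarz inequality and $t+\mu\ge\max(s,t+m)$,
$$G\ge\tfrac35(t+\mu)^2\ge\tfrac35s(t+m)=\tfrac3{20}\kappa .$$
Thus $(\kappa-2G)^2/(4G)$ is at most $G$ where $\kappa\le2G$, and at most $\frac{49}{60}\kappa$ where $\kappa>2G$. In both cases it is at most $\frac78\beta$. As $\beta\ge8m^2$, (9) follows.

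*Step 3 (Proof of (i)).* Take any subsequence of a regularized sequence that has limits $(B,\bar\sigma,V)$. By (3) and Lemma 5, $\Lambda_B=\Lambda_{\hat\sigma}$. So $B=\Phi_*\hat\sigma$ by (F4).

By Lemma 4, $r=\bar\sigma-\lambda_2\ge0$ and $\Theta=\lambda_2-\lambda_1+2r$. From (6) we get
$$(\bar\sigma-\sigma_0)^2+V\ \ge\ W+2r(\lambda_2-\sigma_0+m)+r^2\ \ge\ W+r^2 ,$$
because $\lambda_2\circ\Phi\ge s\ge\sigma_0-m$. Now (3), (4) and (9) give
$$m^2\|\bar\partial\Phi\|^2+\|r\|^2\le0 .$$
Hence $\Phi=\mathrm{id}$ and $\bar\sigma=\hat\sigma$. Weak convergence to $\hat\sigma$ together with (3) implies strong convergence. Every subsequence contains a subsequence of this kind, so the whole sequence converges.

*Step 4 (The first variation).* Assume now that $\hat\sigma\in C^\circ$ and $\Gamma(\hat\sigma)=0$. Let $X\in C_c^\infty(\Omega;\mathbf C)$. For small $\tau>0$ the map $\Phi=\mathrm{id}+\tau X$ is a diffeomorphism of $\Omega$, with $a=1+O(\tau)$ and $b=\tau|\bar\partial X|$. The eigenvalues of $B=\Phi_*\hat\sigma$ are uniformly within $O(\tau)$ of $\hat\sigma\circ\Phi^{-1}$. Thus Lemma 3(a) applies, with $V=m(\lambda_2-\lambda_1)+O(\tau^2)$.

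By Lemma 5 the resulting sequence satisfies $\varphi(\sigma_k)\to\Lambda_B=z$. By (4) and (7),
$$\lim_k\|\sigma_k-\sigma_0\|^2=\|\hat\sigma-\sigma_0\|^2+\tau\int\big(2t^2\operatorname{Re}\partial X+\kappa|\bar\partial X|\big)+O(\tau^2).$$
Since the gap vanishes,

$$\int2t^2\operatorname{Re}\partial X+\kappa|\bar\partial X|\ \ge0\quad\text{for all }X\in C_c^\infty(\Omega;\mathbf C). \tag{10}$$

*Step 5 (The multiplier).* Insert $X=N^{-1}\phi\,e^{iNx_1}$ with $0\le\phi\in C_c^\infty(\Omega)$, and let $N\to\infty$. The Riemann–Lebesgue lemma gives $\int\kappa\phi\ge0$. So $\kappa\ge0$.

By (10) applied to $\pm X$, the real-linear functional $\bar\partial X\mapsto\operatorname{Re}\int t^2\partial X$ is dominated by the seminorm $\frac12\int\kappa|\cdot|$. The Hahn–Banach theorem extends it to $L^1(\Omega;\mathbf C)$ with the same bound. Thus there is $\psi$ with $2|\psi|\le\kappa$ and
$$\operatorname{Re}\int t^2\partial X=\operatorname{Re}\int\psi\,\bar\partial X .$$
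Replacing $X$ by $iX$ gives equality of the imaginary parts as well. Hence (H1) holds, which proves (ii). □

**Remark 7.** The duality in Step 5 is of the kind used for extremal quasiconformal mappings [H]. Let $S=\partial\bar\partial^{-1}$ be the Beurling transform and extend $t^2$ by zero. By Weyl's lemma, (H1) says that
$$|S(t^2)+H|\le2\hat\sigma(\hat\sigma-\sigma_0+m)\quad\text{for some holomorphic }H\text{ on }\Omega .$$
Any other compactly supported bounded extension of $t^2$ may be used instead. Since $S$ maps Hölder functions with support in a fixed ball boundedly into $L^\infty$, (H1) holds if $\sigma_0\in(m,M)$ and $\hat\sigma-\sigma_0$ is small in a Hölder norm on $\bar\Omega$.

The lower bound $m$ enters (H1) even when it is inactive at $\hat\sigma$. The reason is that anisotropy is produced most cheaply by thin layers of conductivity $m$.

**(iii) Inclusions.**

**Corollary 8.** Let $\Omega\subset\mathbf R^2$ be simply connected and contain the closed disc $\{|x|\le R\}$. Let $\hat\sigma=s$ on this disc and $\hat\sigma=\sigma_0$ elsewhere, with constants $s,\sigma_0\in(m,M)$. Then $\hat\sigma$ is recoverable if and only if
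$$\sigma_0-m\le s\le\sigma_0+\sqrt{2m\sigma_0}.$$

**Proof.** Let $t=s-\sigma_0$. The Lipschitz function $f$ that equals $\bar x$ in the disc and $R^2/x$ outside has $\bar\partial f$ equal to the characteristic function of the disc. The solutions of the equation in (H1) are therefore $\psi=t^2\partial f+H$ with $H$ holomorphic. Here $\partial f=0$ in the disc and $\partial f=-R^2/x^2$ outside.

The choice $H=0$ satisfies (H1) if $t\ge-m$ and $t^2\le2m\sigma_0$. Conversely, (H1) inside the disc requires $t\ge-m$. On a circle $|x|=\rho$ with $\rho$ slightly larger than $R$, the mean value of $x^2\psi$ is $-t^2R^2$ for every $H$. Hence (H1) gives $t^2R^2\le2m\sigma_0\rho^2$, and we let $\rho\to R$. As $m^2<2m\sigma_0$, the two conditions describe the stated interval. □

**Remark 9.** The error can be large. In Corollary 8 let $\Omega$ contain the closed unit disc, and let $R<1$, $\sigma_0=1$, $m\le\frac14$ and $s\ge4$. The map $\Phi(x)=x\min(1,\max(R,|x|))$ shrinks the inclusion to radius $R^2$. In the annulus $R^2<|x|<1$ it produces $\lambda_1=\frac12$ and $\lambda_2=2$, so that $\lambda^*\le\frac72$ and $V\le3$ in Lemma 3(a). By (3), every regularized sequence satisfies
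$$\limsup_n\frac{\|\sigma_n-\sigma_0\|^2}{\|\hat\sigma-\sigma_0\|^2}\le R^2+\frac4{(s-1)^2R^2}.$$
For small $R$ and large $sR$, the reconstruction is thus almost as far from $\hat\sigma$ as the a-priori guess.

At a corner the failure does not depend on the size of the contrast or on the quadratic form of the penalty.

**Theorem 10.** Let $d=2$ and $\hat\sigma\in C^\circ$. Suppose that near some point of $\Omega$, $\hat\sigma$ equals a constant $s_1$ on a sector with vertex at this point and opening $\omega\in(0,\pi)$, and a constant $s_2$ on its complement. Replace $\|\sigma-\sigma_0\|^2$ in $(\mathcal P_\epsilon)$ by $\int g(\sigma)$, where $g$ is Lipschitz on $[m,M]$ and $g(s_1)\ne g(s_2)$. Then no subsequence of a regularized sequence converges to $\hat\sigma$ in $L^2(\Omega)$.

**Proof.** Take the sequence $\sigma_k$ constructed in Step 4 above. Both $\lambda_2-s$ and $\lambda^*-\lambda_2$ are bounded by a constant times $b$. The second part of (5) therefore gives
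$$\limsup_k\int g(\sigma_k)\le\int g(\hat\sigma)+\tau\Big(2\operatorname{Re}\int g(\hat\sigma)\partial X+c\int|\bar\partial X|\Big)+O(\tau^2),$$
with $c$ independent of $X$.

Put the vertex at $0$ and let $X=\alpha f(\log|x|)/x$, where $\alpha\in\mathbf C$, $|\alpha|=1$. We take $0\le f\in C_c^\infty(\mathbf R)$ with $\int_{\mathbf R}|f'|=2$, supported so far to the left that $X$ vanishes outside the given neighborhood. Then
$$\bar\partial X=\frac{\alpha f'}{2|x|^2},\qquad\partial X=\frac{\alpha(f'/2-f)}{x^2},$$
and polar coordinates give
$$\int|\bar\partial X|=2\pi,\qquad\Big|\int g(\hat\sigma)\partial X\Big|=|g(s_1)-g(s_2)|\,\sin\omega\int_{\mathbf R}f .$$
The last integral can be made arbitrarily large. So the coefficient of $\tau$ is negative for suitable $f$ and $\alpha$. Fix a small $\tau$. The comparison argument of Lemma 1 then shows that $\limsup\int g(\sigma_n)<\int g(\hat\sigma)$ for every regularized sequence. Since the penalty is $L^2$-continuous on $C$, the claim follows. □

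**(iv) Generic divergence in every dimension.**
We use Ornstein's non-inequality [O] in the vector-valued form proved in [KK]. Let $A_1,A_2$ be homogeneous linear differential operators of the same order with constant coefficients. An estimate $\|A_2X\|_{L^1}\le c\|A_1X\|_{L^1}$ for all smooth compactly supported $X$ holds only if $A_2=LA_1$ for a linear map $L$.

**Theorem 11.** Let $d\ge2$, let $\sigma_0>0$ be constant, and let $m<m'<M'<M$. Then $\Gamma>0$ on a subset of $C'=\{m'\le\sigma\le M'\}$ that is open and dense in the $L^2$-topology of $C'$. In particular $C'$ contains $C^\infty$ conductivities that are not recoverable.

**Proof.** Let $\hat\sigma\in C'$, $X\in C_c^\infty(\Omega;\mathbf R^d)$ and $\Phi=\mathrm{id}+\tau X$. Put $\mathcal EX=DX+DX^T-\frac2d(\operatorname{div}X)I$. Then $\det D\Phi=1+\tau\operatorname{div}X+O(\tau^2)$ and
$$(\Phi_*\hat\sigma)\circ\Phi=\hat\sigma\Big(1-\tau\frac{d-2}d\operatorname{div}X\Big)I+\tau\hat\sigma\,\mathcal EX+O(\tau^2).$$
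For small $\tau>0$, Lemmas 3(b) and 5 provide $\sigma_k\in C$ with $\varphi(\sigma_k)\to z$. By (4),

$$\lim_k\|\sigma_k-\sigma_0\|^2\le\|\hat\sigma-\sigma_0\|^2+\tau\int\big(Q(\hat\sigma)\operatorname{div}X+c|\mathcal EX|\big)+O(\tau^2), \tag{11}$$

where $c$ depends only on $d,M,\sigma_0$, and
$$Q(s)=(s-\sigma_0)^2-\tfrac{2(d-2)}d\,s(s-\sigma_0).$$
Let $U$ be the set of $\hat\sigma\in C'$ for which the integral in (11) is negative for some $X$. This set is open in $C'$, and $\Gamma>0$ on it.

The polynomial $Q$ is not constant, because $Q(0)\ne Q(\sigma_0)$. Choose $s_1,s_2\in[m',M']$ with $Q(s_1)<Q(s_2)$. The trace of a matrix is not a function of its trace-free symmetric part. By Ornstein's non-inequality and scaling, every ball in $\Omega$ therefore supports a field $X$ with
$$\tfrac12\big(Q(s_2)-Q(s_1)\big)\int|\operatorname{div}X|>c\int|\mathcal EX| .$$
Redefine any element of $C'$ in this ball as $s_1$ where $\operatorname{div}X>0$ and as $s_2$ elsewhere. Since $\int\operatorname{div}X=0$, the result belongs to $U$. The ball can be arbitrarily small, so $U$ is dense. The last assertion holds because smooth functions are dense in $C'$. □

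## 4 Convergence and rate of convergence for distributed observation

In this section $d\ge2$, $\sigma_0\in L^\infty(\Omega)$ is arbitrary, and $F=L^2(\Omega)$. We fix $\ell\in H^1(\Omega)^*$ with $\ell(1)=0$. The observation $\varphi(\sigma)=u$ is the solution with mean value zero of
$$\int\sigma\nabla u\cdot\nabla\phi=\ell(\phi)\quad\text{for all }\phi\in H^1(\Omega).$$
We write $E=\nabla z$ and $t=\hat\sigma-\sigma_0$. For $\sigma\in C$ the differences $h=\sigma-\hat\sigma$ and $v=\varphi(\sigma)-z$ satisfy

$$\int(\sigma\nabla v+hE)\cdot\nabla\phi=0\quad\text{for all }\phi\in H^1(\Omega), \tag{12}$$

and $v$ is bounded in $H^1(\Omega)$ uniformly in $\sigma$.

**(i) The characterization.**

**Theorem 12.** (i) If $\hat\sigma\in C$ satisfies (H2), then $\hat\sigma$ is recoverable.

(ii) If $\hat\sigma\in C^\circ$, $\operatorname{ess\,inf}|E|>0$ and (H2) fails, then $\Gamma(\hat\sigma)>0$.

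**Proof.** *Step 1 (Proof of (i)).* For a regularized sequence, (3) gives $v_n\to0$ in $L^2$, and hence $\nabla v_n\rightharpoonup0$. Pass to a subsequence with
$$h_n\rightharpoonup r,\qquad(h_n-r)^2\rightharpoonup V,\qquad(h_n-r)\nabla v_n\rightharpoonup y\qquad\text{in }L^2 .$$
Then $\sigma_n\nabla v_n$ and $h_n\nabla v_n$ also converge weakly to $y$. Testing (12) with $\phi v_n$, $\phi\in C_c^\infty(\Omega)$, shows that $\sigma_n|\nabla v_n|^2\to-E\cdot y$ in distributions. For $\xi\in\mathbf R^d$ we have
$$\sigma_n|\nabla v_n|^2\ge2(h_n-r)\nabla v_n\cdot\xi-(h_n-r)^2|\xi|^2/m .$$
Passing to the limit and optimizing in $\xi$ gives $m|y|^2\le-V\,E\cdot y$, which is the same as $|2my+VE|\le V|E|$. With (H2) it follows that
$$2m\,y\cdot\nabla p\le V\big(|E||\nabla p|-E\cdot\nabla p\big)\le mV .$$
The limit of (12) with $\phi=p$ is $\int tr=-\int y\cdot\nabla p$. Therefore (3) yields
$$0\ge\int r^2+V+2tr\ \ge\int r^2 .$$
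So $r=0$, and then $V=0$. This proves strong convergence of the subsequence, and hence of the whole sequence.

*Step 2 (The first variation).* Assume $\hat\sigma\in C^\circ$, $\operatorname{ess\,inf}|E|>0$ and $\Gamma(\hat\sigma)=0$. Let $\rho\in L^\infty(\Omega)$, let $Y\in C_c^\infty(\Omega;\mathbf R^d)$ be divergence free, and define the bounded field $\xi=(Y-\rho E)/|E|$. Since $d\ge2$, there is a measurable field $N$ of reflections in hyperplanes with $|\xi|NE=|E|\xi$. For $\tau>0$ put
$$B=(\hat\sigma+\tau\rho)I+\tau|\xi|N .$$
Then $BE=\hat\sigma E+\tau Y$, so $z$ also solves the Neumann problem with coefficient $B$. The eigenvalues of $B$ are
$$\lambda_1=\hat\sigma+\tau(\rho-|\xi|),\qquad\lambda_2=\dots=\lambda_d=\hat\sigma+\tau(\rho+|\xi|).$$
For small $\tau$ we may apply Lemma 3(a), and (F2) gives $\varphi(\sigma_k)\to z$. By (4) and (5),
$$\lim_k\|\sigma_k-\sigma_0\|^2=\|t\|^2+2\tau\int\big(t\rho+(t+m)|\xi|\big)+O(\tau^2).$$
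The last integral is nonnegative because the gap vanishes. Using both $(\rho,Y)$ and $(-\rho,-Y)$, we obtain

$$\Big|\int t\rho\Big|\le\int\frac{t+m}{|E|}\,|\rho E-Y| . \tag{13}$$

*Step 3 (The multiplier).* With $Y=0$, (13) shows that $t+m\ge0$. It also shows that $\rho E-Y\mapsto\int t\rho$ is a well-defined linear functional on a subspace of $L^1(\Omega;\mathbf R^d)$. By the Hahn–Banach theorem it is represented by a field $q\in L^\infty$ with $|E||q|\le t+m$. Then $E\cdot q=t$, and $\int q\cdot Y=0$ for all divergence-free test fields $Y$. By de Rham's theorem $q=\nabla p$ with $p\in W^{1,\infty}(\Omega)$. Thus (H2) holds, which proves (ii). □

**Remark 13.** Let $\Omega=(-1,1)\times(0,1)$, let $\sigma_0$ be constant, and let $\hat\sigma\in C^\circ$ depend only on $x_2$. Take $\ell(\phi)=\int\hat\sigma\,\partial_1\phi$, a flux through the two ends of the rectangle. Then $z=x_1$, and $\hat\sigma$ is the only solution of $(\mathcal P)$ by (12).

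The equation in (H2) gives $p=x_1t(x_2)+p_0(x_2)$. Taking the part that is odd in $x_1$, we may assume $p_0=0$. Hence $\hat\sigma$ is recoverable if and only if it is Lipschitz continuous and
$$|\hat\sigma'|^2\le m\big(m+2(\hat\sigma-\sigma_0)\big)\quad\text{a.e.}$$
In particular, two homogeneous layers with different conductivities are never recovered in this experiment.

**(ii) Rate of convergence.**
Let $w\in L^2(\Omega)$, and let $p$ be an associated adjoint state, that is,
$$\int\hat\sigma\nabla p\cdot\nabla\phi=\int w\phi\quad\text{for all }\phi\in H^1(\Omega).$$
The adjoint of the linearization of $\varphi$ at $\hat\sigma$ maps $w$ to $-E\cdot\nabla p$. The equation in (H2) is thus a weak form of (R), and (H3)(i) below is (R) itself.

**Theorem 14.** Let $\hat\sigma\in C$. Suppose that there is $w\in L^2(\Omega)$ with an adjoint state $p$ such that $E$ and $\nabla p$ are continuous on $\bar\Omega$ and

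**(H3)** (i) $\int(t-E\cdot\nabla p)(\sigma-\hat\sigma)\ge0$ for all $\sigma\in C$,

(ii) $|E||\nabla p|-E\cdot\nabla p<m$ on $\bar\Omega$.

Then there are constants $\theta,c>0$ such that every $\eta$-minimizer $\sigma$ satisfies
$$\sqrt\theta\,\|\sigma-\hat\sigma\|\le\frac{\delta+\sqrt\eta}\epsilon+c\epsilon,\qquad\|\varphi(\sigma)-z\|\le2(\delta+c\epsilon^2)+\sqrt\eta .$$
For $\epsilon^2\sim\delta$ and $\eta=O(\delta^2)$ these errors are $O(\sqrt\delta)$ and $O(\delta)$, respectively.

**Proof.** *Step 1.* At each point of $\bar\Omega$,
$$\inf_{\lambda>0}\frac{|\nabla p-\lambda E|^2}{2\lambda}=|E||\nabla p|-E\cdot\nabla p<m .$$
The quotient is convex in $\lambda$ and continuous in $x$. A partition of unity therefore yields a smooth positive function $\lambda$ on $\bar\Omega$ and a number $\theta>0$ with
$$|\nabla p-\lambda E|^2\le2(1-\theta)m\lambda .$$

*Step 2.* Let $\sigma\in C$. By (H3)(i), and by (12) with $\phi=p$,
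$$\|\sigma-\sigma_0\|^2-\|t\|^2\ \ge\int h^2+2hE\cdot\nabla p\ =\int h^2-2h\nabla v\cdot\nabla p-2wv .$$
Equation (12) with $\phi=\lambda v$ reads
$$0=\int\lambda\sigma|\nabla v|^2+\lambda hE\cdot\nabla v+v\,\nabla\lambda\cdot(\sigma\nabla v+hE).$$
Choose $c>0$ with $\|w\|+\|\nabla\lambda\cdot(\sigma\nabla v+hE)\|\le c$ for all $\sigma\in C$. Adding twice the last identity and using Step 1, we find

$$\begin{aligned}\|\sigma-\sigma_0\|^2-\|t\|^2&\ge\int\big(h^2-2h\nabla v\cdot(\nabla p-\lambda E)+2m\lambda|\nabla v|^2\big)-2c\|v\|\\&\ge\theta\|h\|^2-2c\|v\| .\end{aligned} \tag{14}$$

*Step 3.* We conclude as in [EKN, CK]. Let $\sigma$ be an $\eta$-minimizer and let $r=\|\varphi(\sigma)-z^\delta\|$, so that $\|v\|\le r+\delta$. Then (2) and (14) give
$$(r-c\epsilon^2)^2+\theta\epsilon^2\|h\|^2\le(\delta+c\epsilon^2)^2+\eta ,$$
and both estimates follow. □

**Remark 15.** Theorem 14 gives the rates of [CK, Theorem 15] without weak closedness of $\varphi$ and without a Lipschitz derivative on $L^2$. The pointwise condition (H3)(ii) takes the place of the smallness of $w$.

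Three limitations should be noted. The necessity of (H1) and (H2) is proved only for $\hat\sigma\in C^\circ$. For boundary observation we obtain no rate, and no sufficient condition when $d\ge3$. Finally, all results concern approximate global minimizers over the whole of $C$. They do not cover methods in which a coarse mesh or early stopping supplies additional regularization.
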